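# When are bounds on portfolios a computational artifact in economies with incomplete asset markets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on short sales guarantee an equilibrium in markets with real assets, and it is tempting to treat loose bounds as a harmless computational device. This paper determines when that is justified in smooth two-period exchange economies without redundant assets. If the return matrix has full rank at all positive prices, loose bounds never bind. For every other asset structure we construct an open set of economies in which an equilibrium exists, but no continuous path of individually rational, market-clearing trades connects it to financial autarky. In these economies bounds of every size bind in some equilibrium of the bounded model. As the bounds are removed, these equilibria satisfy the unconstrained first-order conditions to any accuracy while staying a fixed distance from all unconstrained equilibria. We also prove that weighting the residual by the size of the portfolios eliminates false interior limits for almost all endowments and asset structures.

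**Keywords:** General equilibrium, incomplete markets, short-sale bounds, Hart points, computation of equilibria.

**JEL classification:** C62; C63; D52.

## 1 Introduction

There are two classical existence theorems for general equilibrium with incomplete markets (GEI) and real assets. Radner (1972) obtained an equilibrium for every economy by bounding short sales. Hart (1975) showed that existence can fail without the bounds, because the return matrix loses rank at certain spot prices, now called *Hart points*. Duffie and Shafer (1985) then proved existence without bounds for almost all endowments and assets, by showing that pseudo-equilibria generically avoid Hart points. Anderson and Raimondo (2007) give a geometric test for the absence of such points.

Computational methods deal with Hart points in two ways. The first enlarges the problem: DeMarzo and Eaves (1996) work on a Grassmannian, and Brown et al. (1996) add an auxiliary asset. The second restrains portfolios. Schmedders (1998, 1999) penalizes asset trades and gradually lifts the penalty. Esteban-Bravo (2004) minimizes the residual of the first-order conditions by an interior-point method. She reports that bounds on portfolios remove the singularity in Hart's example, and suggests that they can sometimes be regarded as a computational artifact.

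This paper asks when bounds can be so regarded. An equilibrium in which they are slack is a GEI equilibrium, by concavity. The question is therefore whether loose bounds are slack, at least for a generic economy. Since Hart's example is exceptional, one might expect that they are.

We prove that, for non-redundant assets, this holds if and only if there are no Hart points. A single Hart point produces an open set of economies in which the individually rational, market-clearing trades split into two separate parts. One contains financial autarky, and the other contains all the GEI equilibria. The first part also contains, for bounds of any size, an equilibrium in which a bound binds. As the bounds grow, its prices approach the set of Hart points. Hart points are thus generically avoided by GEI equilibria but can robustly attract bounded ones. The result needs no genericity assumption on the assets and holds for any number of consumers greater than one.

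The result also affects stopping rules. With bounds of size $E$, these spurious solutions have residual of exact order $1/E$. We show that this is the critical order: generically, a residual that is negligible compared with the reciprocal of the portfolio size does identify an equilibrium.

Three earlier lines of work are close to ours. Basak et al. (2008) show, with two goods and two households, that a portfolio constraint can create inefficient equilibria alongside the efficient one. Our concern is whether such equilibria survive the removal of the constraint, and for which assets. Kubler and Schmedders (2005) show that approximate equilibria of dynamic economies can be far from exact ones. Here this occurs at every tolerance in a fixed two-period economy, and on an open set. Finally, Momi (2003, 2012) shows that the GEI index theorem holds when the number of missing markets is even and can fail when it is odd. In one of our examples the missing index is carried by the spurious equilibria.

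Section 2 sets out the model and describes the limits of bounded equilibria. Section 3 states the main theorem and the corrected stopping rule. Section 4 gives examples and Section 5 concludes. The proofs are in Appendix A.

## 2 The GEI model with bounded portfolios

There are $I\ge 2$ consumers, a first period $s=0$, second-period states $s=1,\dots,S$, and $D$ goods in each state. Put $G=D(S+1)$. Spot prices $p_s$ are strictly positive and normalized by $\sum_d p_{sd}=1$.

There are $C\le S$ real assets with prices $q$. A portfolio $\theta\in\mathbb R^C$ delivers the bundle $A_s\theta$ in state $s\geq 1$, where $A_s$ is a $D\times C$ matrix. The return matrix $V(p)$ has rows $V_s(p)=p_s^TA_s$. We write

$$W=W(p,q)=\begin{pmatrix}-q^T\\ V(p)\end{pmatrix},\qquad p\,\square\, x=(p_s\cdot x_s)_{s=0}^S .$$

We make two assumptions.

**A.1.** Each endowment $w_i$ is strictly positive. Each utility $u_i:\mathbb R^G_{++}\to\mathbb R$ is $C^2$, with strictly positive gradient and negative definite Hessian, and its upper level sets are closed in $\mathbb R^G$.

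**A.2.** No asset is redundant: $\operatorname{rank}V(p)=C$ for some $p$.

A *Hart point* is a strictly positive $p$ with $\operatorname{rank}V(p)<C$. For given $A$, an *economy* is a pair $(u,w)$ satisfying A.1. Utilities carry the topology of $C^2$ convergence on compact sets.

For $z=(x,\theta,p,q,\lambda)$ consider the conditions

$$\nabla_s u_i(x_i)=\lambda_{is}p_s\quad\forall i,s, \tag{1}$$

$$p\,\square\,(x_i-w_i)=W\theta_i\quad\forall i, \tag{2}$$

$$\textstyle\sum_i(x_i-w_i)=0,\qquad \sum_i\theta_i=0, \tag{3}$$

$$W^T\lambda_i=0\quad\forall i. \tag{4}$$

Their solutions are the *GEI equilibria*. Let $H(z)$ be the vector of residuals of (1)–(4). Up to normalizations and the use of $1/\lambda_{is}$ as unknowns, this is the system of Esteban-Bravo (2004).

Fix $\ell\in\mathbb R^C_{++}$. An *$E$-equilibrium* is an equilibrium in which consumers face the bounds $\theta_i\ge -E\ell$. It is characterized by (1)–(3) and

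$$W^T\lambda_i+\nu_i=0,\qquad \nu_i\ge0,\qquad \theta_i+E\ell\ge 0,\qquad \nu_i\cdot(\theta_i+E\ell)=0. \tag{5}$$

A *pseudo-equilibrium* satisfies (1) and clears the goods markets, and there is a $C$-dimensional subspace $\mathcal L\supseteq\operatorname{Im}W$ such that $p\,\square\,(x_i-w_i)\in\mathcal L$ and $\lambda_i\perp\mathcal L$ for all $i$. Define

$$g_i(x)=\nabla u_i(x_i)\cdot(x_i-w_i),\qquad g=\textstyle\sum_i g_i .$$

Under (1), $g_i=\lambda_i\cdot\big(p\,\square\,(x_i-w_i)\big)$. Hence $g$ vanishes at every GEI equilibrium and every pseudo-equilibrium.

**Theorem 1** ***Limits of bounded equilibria.*** *Fix an economy and $\ell$.*

*(a) For $E\ge1$, the components $(x,p,q,\lambda)$ of all $E$-equilibria lie in one compact set, on which $x,p,\lambda$ are strictly positive. Moreover $\|\theta\|=O(E)$ and $E\,\ell\cdot\nu_i=g_i(x)$, so that $\|H(z)\|=O(1/E)$.*

*(b) Let these components converge along a sequence $E\to\infty$. At the limit there is a polyhedron $M\supseteq\operatorname{Im}W$, of dimension at most $C$, such that each $x_i$ maximizes $u_i$ subject to $p\,\square\,(x_i-w_i)\in M$. If the limit price is not a Hart point, the sequence converges to a GEI equilibrium.*

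*(c) If $A$ has no Hart point, then for all large $E$ the $E$-equilibria are exactly the GEI equilibria.*

The set $M$ need not be a subspace. A bound that recedes to infinity in units of assets can remain finite in units of income, if the return on some portfolio shrinks at the same rate.

## 3 Relaxing the bounds

Call $z$ a *voluntary plan* if it satisfies (1)–(3) and $u_i(x_i)\ge u_i(w_i)$ for all $i$. Portfolios need not be optimal. GEI equilibria and $E$-equilibria are voluntary plans. So are the equilibria obtained under any portfolio constraints that allow $\theta_i=0$, or any utility penalties on portfolios that are smallest at $\theta_i=0$. A voluntary plan with $\theta=0$ is a *financial autarky*.

### 3.1 Economies in which the bounds never stop binding

Define the *weighted residual*

$$R(z)=(1+\|\theta\|)\,\|H(z)\| .$$

**Theorem 2** ***Separation.*** *Let $A$ satisfy A.2 and have a Hart point, and let $I\ge2$. There are an asset $c$, numbers $L,r>0$, and a nonempty open set $U$ of economies, containing Cobb–Douglas economies, such that in every economy of $U$:*

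*(i) a GEI equilibrium exists;*

*(ii) no voluntary plan has $\theta_{1c}=-L$;*

*(iii) every voluntary plan with $\theta_{1c}>-L$ has $R(z)\ge r$.*

*In particular, every GEI equilibrium has $\theta_{1c}<-L$.*

**Corollary 3** *In every economy of $U$ the following hold.*

*(a) No continuous path of voluntary plans that starts at a financial autarky reaches, or accumulates at, a GEI equilibrium.*

*(b) For every $\ell\in\mathbb R^C_{++}$ and every $E>0$ there is an $E$-equilibrium with $\theta_{1c}>-L$. In each such equilibrium some bound has a positive multiplier.*

*(c) For fixed $\ell$ and $E\ge 1$, the equilibria in (b) have $\|H(z)\|$ between two positive multiples of $1/E$. Their allocations stay a positive distance from all GEI and pseudo-equilibrium allocations. Every limit point of their spot prices as $E\to\infty$ is a Hart point.*

Together with Theorem 1(c), this answers our question. Loose bounds are slack in all bounded equilibria of a dense set of economies if and only if $A$ has no Hart point.

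The mechanism is a transfer effect. Consumer 1 buys a portfolio in order to move income across states. The income changes spot prices, and the new prices reduce the return on that portfolio. However much he buys, the transfer stays below the level at which the return would vanish. The equilibrium requires a larger transfer. There the return has changed sign, and he must *sell* the portfolio.

### 3.2 The stopping criterion

By Corollary 3(c), no tolerance on $\|H\|$ alone guarantees proximity to an equilibrium in $U$. Generically, the weighted residual does not have this defect.

**Theorem 4** ***A weighted stopping criterion.***

*(a) Fix utilities satisfying A.1. For Lebesgue-almost every $(w,A)$ the following holds. If $R(z^n)\to0$ and $(x^n,p^n,\lambda^n)$ converges to a strictly positive limit, then $z^n$ converges to a GEI equilibrium.*

*(b) If $D\ge2$, there is a nonempty open set of triples $(u,w,A)$ on which this conclusion fails when "$R(z^n)\to0$" is weakened to "$H(z^n)\to0$ and $R(z^n)$ is bounded".*

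The points $z^n$ in (a) need not be voluntary plans, so the statement applies to the iterates of any algorithm.

## 4 Numerical examples

**Example 5** ***Two standard asset structures.***

DeMarzo and Eaves (1996) and Esteban-Bravo (2004) use three states, two goods and

$$A^T=\begin{bmatrix}1&0&1&0&1&0\\2&-1&1&0&2&-1\end{bmatrix}.$$

The portfolio $(1,-1)$ has zero return whenever $p_{11}=p_{12}$ and $p_{31}=p_{32}$. Similarly, with two states and a forward contract on each of two goods, every $p$ with $p_1=p_2$ is a Hart point. Both structures satisfy A.2, so Theorem 2 gives an open set of economies for each. The second shows that negative payoffs are not needed.

The next example can be solved exactly.

**Example 6** ***A unique equilibrium that the bounds miss.***

Let $I=S=D=2$, $C=1$, $\ell=1$ and $A_1=A_2=(-1,1)^T$. The utilities are

$$u_i(x)=\sum_{s=0}^2\pi_s\big(\alpha_i\log x_{s1}+(1-\alpha_i)\log x_{s2}\big),\qquad \pi=(1,\tfrac12,\tfrac12),\quad \alpha_1=\tfrac34,\quad\alpha_2=\tfrac14 .$$

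There is one unit of each good in each state. Consumer 1 owns $4/5$ of each good at $s=0$ and $2/5$ at $s=1,2$.

Let $m_s$ be his expenditure and $\theta=\theta_1=-\theta_2$. Spot markets clear at $p_{s1}=\frac14+\frac12m_s$, so $V_s=\frac12-m_s$. His budget $m_s-\frac25=\theta V_s$ becomes

$$(1+\theta)\left(\tfrac12-m_s\right)=\tfrac1{10},\qquad s=1,2 .$$

Thus $\theta=-1$ is impossible, and we may write $m=m_1=m_2$ and $V=V_1=V_2\ne0$.

The consumers value the asset at $q_1=Vm_0/m$ and $q_2=V(1-m_0)/(1-m)$. Condition (5) says that $q\ge q_i$, with equality unless $i$ is at his bound. Also $m_0=\frac45-q\theta$. There are three cases.

* If $q=q_1=q_2$, then $m_0=m=\frac35$ and $\theta=-2$. This is the unique GEI equilibrium.
* If $\theta=E$ and $q=q_1$, then $m_0=2m/(5m-1)$. The condition $q_1\ge q_2$ holds for every $E>0$.
* If $\theta=-E$ and $q=q_2$, then $1-m_0=(1-m)/(7-10m)$. This is an equilibrium exactly when $E\ge2$.

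The second branch starts at financial autarky and is the only equilibrium for $E<2$. Table 1 follows it.

| $E$ | $m_0$ | $m$ | $p_{11}$ | $q_1-q_2$ |
|---|---|---|---|---|
| $1$ | 0.72000 | 0.45000 | 0.47500 | $5.45\times10^{-2}$ |
| $10$ | 0.67500 | 0.49091 | 0.49545 | $6.70\times10^{-3}$ |
| $10^3$ | 0.66676 | 0.49990 | 0.49995 | $6.67\times10^{-5}$ |
| $10^6$ | 0.66667 | 0.50000 | 0.50000 | $6.67\times10^{-8}$ |
| GEI equilibrium | 0.60000 | 0.60000 | 0.55000 | $0$ |

Table 1: The branch of $E$-equilibria that starts at financial autarky.

In the normalization of Esteban-Bravo (2004), the only nonzero residual on this branch has size $q_1-q_2$. At $E=10^6$ its square is below her tolerance of $10^{-14}$, although the portfolio has the wrong sign.

For $E>2$ we can also compute the indices of the three equilibria. Let $Z=(Z_0,Z_1,Z_2,Z_A)$ be the excess demand for good 1 in each state and for the asset, as a function of $(p_{01},p_{11},p_{21},q)$. The index is the sign of $\det(-DZ)$.

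The price $p_{01}$ affects only $Z_0$ and contributes a positive factor. Opposite changes in $p_{11}$ and $p_{21}$ leave portfolios unchanged to first order, and contribute the factor $(1+\theta)/p_{11}$.

On symmetric prices $p=p_{11}=p_{21}$, put $y_i=V\theta_i$, and use the variables $(p,q/V)$ and the functions

$$pZ_1-\tfrac14VZ_A=\tfrac9{20}+\tfrac12y_1-p,\qquad VZ_A=y_1+y_2 .$$

These changes multiply the determinant by $pV^2>0$. For an unconstrained consumer, $y_i$ depends only on $q/V$, with derivative $y_i'<0$. For a constrained one, $y_i=-E(1-2p)$. The three remaining determinants are therefore $-(y_1'+y_2')$, $-(1+E)y_1'$ and $(E-1)y_2'$.

It follows that the GEI equilibrium has index $-1$, and both spurious equilibria have index $+1$. A method that selects equilibria of index $+1$ in this bounded economy returns a spurious one, however large $E$ is.

## 5 Summary and conclusions

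For non-redundant assets, loose bounds are harmless in every economy if there are no Hart points. Otherwise there is an open set of economies in which they create spurious equilibria at every size, and in which no continuous relaxation of constraints or penalties leads from autarky to an equilibrium through voluntary plans. Weighting the residual by the size of the portfolios generically rejects the spurious solutions.

The separation theorem does not cover homotopies whose intermediate points are not voluntary plans, such as those that deform the economy or give one consumer a complete-markets budget. Nor does it determine which point a particular Newton iteration approaches.

## 6 Appendix A. Proofs

**Proof of Theorem 1.** (a) By A.1, the feasible allocations with $u_i(x_i)\ge u_i(w_i)$ form a compact subset of the open orthant. By (1), $p$ and $\lambda$ are continuous, strictly positive functions of $x$. The bounds and $\sum_i\theta_i=0$ give $\|\theta\|=O(E)$. By (2) and (5),

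$$g_i=\lambda_i\cdot W\theta_i=-\nu_i\cdot\theta_i=E\,\ell\cdot\nu_i .$$

Thus $\nu_i=O(1/E)$, and (5) bounds $q$.

(b) We pass to the limit in graphs, a device borrowed from MacPherson (1974). Let superscript $E$ denote values at the $E$-equilibrium, and put $y_i=p\,\square\,(x_i-w_i)$. The $C$-dimensional subspace

$$\Gamma_E=\{(t,EW^Et):t\in\mathbb R^C\}$$

contains $(\theta_i^E/E,y_i^E)$ and is orthogonal to $(E\nu_i^E,\lambda_i^E)$. These vectors are bounded by (a). Along a subsequence they converge to $(t_i,y_i)$ and $(n_i,\lambda_i)$, and $\Gamma_E$ converges to a $C$-dimensional subspace $\Gamma$. Set

$$M=\{y:(t,y)\in\Gamma\text{ for some }t\ge-\ell\}.$$

This polyhedron contains $y_i$. It contains $\operatorname{Im}W$ because $(\theta/E,W^E\theta)\to(0,W\theta)$. For $y\in M$,

$$\lambda_i\cdot y=-n_i\cdot t\le n_i\cdot\ell=g_i=\lambda_i\cdot y_i .$$

By (1) and concavity, $x_i$ is optimal. If the limit $V(p)$ is injective, (2) shows that the portfolios converge, and $\nu_i^E\to0$ gives (4).

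(c) The prices of all voluntary plans lie in one compact set, on which $V(p)$ is injective. Their portfolios are therefore uniformly bounded, and large bounds are slack at all of them. ■

We next construct the economies of Theorem 2. The first step is to choose a suitable Hart point.

**Lemma 7** *Let $A$ satisfy A.2 and have a Hart point. There are a Hart point $p^*$ and $k\neq0$ with $\ker V(p^*)=\mathbb Rk$ and the following property. Put $T=\{s\ge1:A_sk\ne0\}$ and $T'=\{1,\dots,S\}\setminus T$. If $V_s(p^*)\theta=0$ for all $s\in T'$, then $A_s\theta=0$ for all $s\in T'$.*

**Proof.** Move from a full-rank price to a Hart point by changing one $p_s$ at a time. Each step changes the rank by at most one, so some price has rank $C-1$. Among all such prices choose $p^*$ with $|T|$ largest.

Suppose that $\theta$ violates the property, and let $k'=k+\varepsilon\theta$ with $\varepsilon\neq0$ small. For $s\in T$, the function $p_s\mapsto p_s\cdot A_sk$ is nonconstant on the simplex and vanishes at the interior point $p_s^*$. A small change in $p^*_s$ therefore gives $p_s\cdot A_sk'=0$. Keep $p_s=p_s^*$ for $s\in T'$.

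Then $V(p)k'=0$, and $V(p)$ has rank $C-1$ because it is close to $V(p^*)$. But $A_sk'\ne0$ for all $s\in T$ and for some $s\in T'$. This contradicts the choice of $p^*$. ■

Choose $c$ with $k_c\ne0$ and scale $k$ so that $k_c=1$. Write $V^*=V(p^*)$, and let the subscripts $T$ and $T'$ select rows. Put

$$\Theta=\{\theta:\theta_c=0\},\qquad N=\{\theta\in\Theta:A_s\theta=0\ \ \forall s\in T'\},$$

and let $N'$ be the orthogonal complement of $N$ in $\Theta$.

Since $V^*$ is injective on $\Theta$, $V_T^*$ is injective on $N$. By Lemma 7, $V^*_{T'}$ is injective on $N'$. For every $p$, $V_{T'}(p)$ vanishes on $N\oplus\mathbb Rk$, so A.2 gives $|T|>\dim N$. We can therefore fix

$$b\in\mathbb R^T,\qquad \|b\|=1,\qquad b\perp V_T^*N .$$

Extend $b$ to $\bar b\in\mathbb R^{S+1}$ by $\bar b_s=0$ on $T'$ and $\bar b_0=-\sum_{s\in T}b_s$.

Let $\tau_1=1$ and $\tau_i=-1/(I-1)$ for $i\ge2$. For $s\in T$ define

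$$a_s=A_sk,\qquad v_s=\sum_dp^*_{sd}a_{sd}^2,\qquad \delta_s=\frac{(I-1)\gamma}{v_s},\qquad f_s=\frac{\gamma b_s}{v_s}.$$

Here $\gamma>0$ is fixed so small that $|\delta_sa_{sd}|<1$ and $\gamma\delta_s<1$. Set $L=1/\gamma$. For $s\notin T$, including $s=0$, put $a_s=0$ and $\delta_s=f_s=0$. Note that $p_s^*\cdot a_s=0$ for all $s$.

For a parameter $\rho\in(0,1]$, let

$$m_s=\frac1{1-\gamma\delta_s}\ \ (s\in T),\qquad m_s=\rho^2\ \ (s\in T'),\qquad m_0=\rho^{-2},$$

and define

$$x^*_{isd}=m_s(1-\tau_i\delta_sa_{sd}),\qquad u_i^*(x)=\sum_{s,d}p^*_{sd}x^*_{isd}\log x_{sd},\qquad \hat w_{isd}=f_sa_{sd}x^*_{isd}-2\tau_i\bar b_s .$$

Then $\nabla u_i^*(x_i^*)=p^*$, $p_s^*\cdot x^*_{is}=m_s$ and $\sum_ix^*_{isd}=Im_s$.

Let $\mathcal B_i$ be a closed ball around $x_i^*$ in the open orthant. Call a sequence of economies $(u^n,w^n)$ *tangent* if, for some $\sigma=\sigma_n\downarrow0$,

$$\|u_i^n-u_i^*\|_{C^2(\mathcal B_i)}=o(\sigma),\qquad w^n=x^*+\sigma\hat w+o(\sigma).$$

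We usually omit the index $n$. In Lemmas 8 and 9, $K$ denotes constants that depend neither on $\rho$ nor on the sequence. The symbols $O$ and $o$ refer to $n\to\infty$ with $\rho$ fixed.

**Lemma 8** *Take one voluntary plan in each economy of a tangent sequence. Along a subsequence,*

$$p=p^*+\sigma P+o(\sigma),\qquad \lambda_{is}=1-\sigma\mu_{is}+o(\sigma),\qquad p\,\square\,(x_1-w_1)=\sigma Y+o(\sigma),$$

*where $\sum_i\mu_i=0$ and*

$$Y_s=\mu_{1s}+2b_s,\qquad a_s\cdot P_s=\gamma(b_s-Y_s)\qquad(s\in T), \tag{6}$$

$$\|Y_T\|\le K,\qquad \|Y_{T'}\|+|\mu_{10}|\le K\rho . \tag{7}$$

**Proof.** Put

$$\varphi_i(x)=u_i^n(x)-u_i^n(x_i^*)-p^*\cdot(x-x_i^*),\qquad Q_i(X)=\sum_{s,d}p^*_{sd}X_{sd}^2/x^*_{isd}.$$

On $\mathcal B_i$ we have $\varphi_i(x)\le o(\sigma)\|x-x_i^*\|-\varepsilon\|x-x_i^*\|^2$ for some fixed $\varepsilon>0$. By concavity, $\varphi_i$ is below a negative constant outside $\mathcal B_i$ for large $n$. In particular, $\varphi_i\le o(\sigma^2)$ everywhere.

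Individual rationality and (3) give

$$\sum_i\varphi_i(x_i)\ge\sum_i\varphi_i(w_i)=-\tfrac12\sigma^2\sum_iQ_i(\hat w_i)+o(\sigma^2).$$

Hence $x-x^*=O(\sigma)$. Along a subsequence $x=x^*+\sigma X+o(\sigma)$, and the same inequality yields

$$\sum_iQ_i(X_i)\le\sum_iQ_i(\hat w_i)\le K. \tag{8}$$

The last bound is uniform in $\rho$: the terms in $T$ do not depend on $\rho$, those in $T'$ vanish, and those at $s=0$ are proportional to $\rho^2$.

Condition (1) now gives the expansions of $p$ and $\lambda$, with $\sum_dP_{sd}=0$ and

$$X_{isd}=x^*_{isd}\,(\mu_{is}-P_{sd}/p^*_{sd}).$$

Market clearing becomes

$$\sum_ix^*_{isd}\mu_{is}-Im_sP_{sd}/p^*_{sd}=Im_sf_sa_{sd}.$$

Multiplying by $p^*_{sd}$ and summing over $d$ gives $\sum_i\mu_{is}=0$. Therefore $\sum_i\tau_i\mu_{is}=I\mu_{1s}/(I-1)$, and

$$P_{sd}=-p^*_{sd}a_{sd}\Big(\frac{\delta_s\mu_{1s}}{I-1}+f_s\Big).$$

For $s\in T$ it follows that $a_s\cdot P_s=-\gamma(\mu_{1s}+b_s)$, and

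$$p_s^*\cdot X_{1s}=m_s\mu_{1s}-m_s\gamma\delta_s(\mu_{1s}+b_s),\qquad p_s^*\cdot\hat w_{1s}=-m_s\gamma\delta_sb_s-2b_s .$$

Their difference is $Y_s=\mu_{1s}+2b_s$, which proves (6).

For $s\notin T$ we have $P_s=0$ and $X_{1sd}=m_s\mu_{1s}$, so (8) gives $m_s\mu_{1s}^2\le K$. This bounds $\mu_{10}$, and also $Y_s=m_s\mu_{1s}$ for $s\in T'$, as stated in (7). The bound on $Y_T$ follows directly from (8). ■

The next lemma is the core of the argument.

**Lemma 9** *The following holds if $\rho$ is small enough. Take one voluntary plan with $\theta_{1c}\ge-L$ in each economy of a tangent sequence. Then it is impossible that $\theta_{1c}=-L$ for all $n$, and it is impossible that $R(z)=o(\sigma^2)$.*

**Proof.** Pass to the subsequence of Lemma 8. Write $\theta_1=tk+\eta+\zeta$, with $t=\theta_{1c}$, $\eta\in N$ and $\zeta\in N'$.

The rows $T'$ of (2) read $V_{T'}(p)\zeta=\sigma Y_{T'}+o(\sigma)$. Since $V^*_{T'}$ is injective on $N'$, we get $\zeta=\sigma\hat\zeta+o(\sigma)$ with $\|\hat\zeta\|\le K\rho$. By (6),

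$$V_T(p)k=\sigma\gamma(b-Y_T)+o(\sigma). \tag{9}$$

Put $h=t+L\ge0$, which may be unbounded in $n$, and consider the portfolio

$$\xi=hk+\eta=\theta_1-\zeta+Lk .$$

It pays nothing in $T'$. By (2), (9) and $L\gamma=1$,

$$V_T(p)\xi=\sigma\tilde b+o(\sigma),\qquad \tilde b=b-V_T^*\hat\zeta,\qquad\|\tilde b-b\|\le K\rho . \tag{10}$$

From (9) and (10), $V_T(p)\eta=O(\sigma(1+h))$. Injectivity on $N$ gives $\eta=O(\sigma(1+h))$. Since $b\perp V_T^*N$,

$$b\cdot V_T(p)\eta=b\cdot(V_T(p)-V_T^*)\eta=O(\sigma^2(1+h)).$$

Take the inner product of (10) with $b$ and divide by $\sigma$:

$$\gamma h\,(1-b\cdot Y_T)=b\cdot\tilde b+(1+h)\,o(1). \tag{11}$$

For small $\rho$ we have $b\cdot\tilde b\ge\frac12$. Thus (11) rules out $h=0$ for all $n$.

Suppose now that $R(z)=o(\sigma^2)$. Since $\|\xi\|\le K(1+\|\theta\|)$, we have $\lambda_i\cdot W\xi=o(\sigma^2)$ for every $i$. That is,

$$q\cdot\xi=\sum_{s\in T}\frac{\lambda_{is}}{\lambda_{i0}}V_s(p)\xi+o(\sigma^2).$$

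Subtract the average of these $I$ equations from the first one. Using $\lambda_{is}/\lambda_{i0}=1-\sigma(\mu_{is}-\mu_{i0})+o(\sigma)$, $\sum_i\mu_i=0$ and (10), we obtain

$$\sum_{s\in T}(\mu_{1s}-\mu_{10})\,\tilde b_s=0 .$$

By (6), (7) and (10), this implies $|b\cdot Y_T-2|\le K\rho$. For small $\rho$, therefore, $b\cdot Y_T\ge\frac32$. Then (11) gives $\frac12+\frac12\gamma h\le(1+h)\,o(1)$, which is impossible for $h\geq 0$. ■

Fix such a $\rho$. We now find economies of this kind that have an equilibrium robustly.

**Lemma 10** *For small $\sigma>0$ there are endowments $w(\sigma)=x^*+\sigma\hat w+O(\sigma^2)$ such that every $(u,w,A')$ close enough to $(u^*,w(\sigma),A)$ has a GEI equilibrium.*

**Proof.** Let $x_{isd}=x^*_{isd}(1+\sigma f_sa_{sd})$. The gradient of $u_i^*$ at $x_i$ has entries $p^*_{sd}/(1+\sigma f_sa_{sd})$, the same for all $i$. So (1) holds with a common multiplier $\lambda$, where $\lambda_s=1+O(\sigma^2)$. Define $q$ by $W^T\lambda=0$. Expanding in $\sigma$ gives

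$$Wk=-\sigma\gamma\bar b+O(\sigma^2).$$

The vector $(b,0_{T'})$ is not in $V^*\Theta$. Otherwise Lemma 7 would put $b$ in $V_T^*N$. Hence $V(p)$ has rank $C$ for small $\sigma>0$.

For any $t\in\mathbb R$, conditions (1)–(4) hold with

$$\theta_i=\tau_itk,\qquad w_{isd}=x_{isd}-\tau_it(Wk)_s .$$

Delete one goods-market equation in each state, as Walras' law permits. The system becomes square, and its Jacobian determinant at this solution is a polynomial in $t$.

We check by the usual no-trade argument that this polynomial is nonzero at $t=0$. There a vector in the kernel satisfies

$$D^2u_i^*\,dx_i=(d\lambda_{is}\,p_s+\lambda_s\,dp_s)_s,\qquad p\,\square\,dx_i=W\,d\theta_i,\qquad W^Td\lambda_i=-dW^T\lambda,$$

together with $\sum_idx_i=0$ and $\sum_id\theta_i=0$. Consequently

$$\sum_idx_i\cdot D^2u_i^*\,dx_i=\sum_id\lambda_i\cdot W\,d\theta_i=-(dW^T\lambda)\cdot\sum_id\theta_i=0 .$$

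So $dx=0$. Then $d\theta$, $d\lambda$, $dp$ and $dq$ vanish in turn.

We can therefore choose $t$ within $\sigma$ of $-2L$ with nonzero determinant. The corresponding endowments have the required expansion, and the implicit function theorem completes the proof. ■

**Proof of Theorem 2.** Let $U_\sigma$ be an open neighborhood of $(u^*,w(\sigma))$ in which an equilibrium exists, $\|u_i-u_i^*\|_{C^2(\mathcal B_i)}<\sigma^2$ and $\|w-w(\sigma)\|<\sigma^2$.

Suppose that, for a sequence $\sigma\downarrow0$, some economy in $U_\sigma$ violates (ii), or violates (iii) with $r=\sigma^3$. These economies form a tangent sequence, and one of the two violations occurs infinitely often. This contradicts Lemma 9. Hence $U=U_\sigma$ and $r=\sigma^3$ have the required properties for small $\sigma$. ■

For the corollary we need Radner's (1972) existence theorem. Since payoffs may have both signs, we include the standard proof, with the price normalization of Bergstrom (1976).

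**Lemma 11** *Under A.1, an equilibrium exists for any individual bounds $\theta_i\ge-l_i$ with $l_i\in\mathbb R^C_{++}$.*

**Proof.** The function $\max\{u_i,u_i(w_i)-1\}$ extends to a continuous quasi-concave function on $\mathbb R^G_+$. Consider the following generalized game. An auctioneer maximizes $p\cdot\sum_i(x_i-w_i)+q\cdot\sum_i\theta_i$ over $p_0\ge0$, $\|(p_0,q)\|_1\le1$, and $p_s$ in the closed simplex for $s\ge1$. Consumer $i$ maximizes the extended utility over $0\le x_i\le2\sum_jw_j$ and $-l_i\le\theta_i\le2\sum_jl_j$, subject to the budget inequalities, with extra first-period income $1-\|(p_0,q)\|_1$.

Since $w_i$ and $l_i$ are strictly positive, the budget inequalities can always be satisfied strictly. The budget correspondences are thus continuous, with nonempty compact convex values, and the game has an equilibrium (Arrow and Debreu, 1954, Section 2.5).

If $\sum_i\theta_i\ne0$, or some first-period good were in excess demand, the auctioneer would obtain a positive first-period value with $\|(p_0,q)\|_1=1$. This contradicts the sum of the budgets. With $\sum_i\theta_i=0$, the same argument excludes excess demand in the other states.

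The upper truncations are therefore slack. Each $x_i$ is interior, being at least as good as $w_i$. Monotonicity gives strictly positive prices and budget equalities. Summing these, all markets clear and the extra income is zero. Concavity removes the truncations, and we rescale $(p_0,q)$. ■

**Proof of Corollary 3.** (a) By (ii), $\theta_{1c}>-L$ along the whole path, whereas $\theta_{1c}<-L$ at every GEI equilibrium.

(b) Apply Lemma 11 with $l_i=E\ell$, except that $l_{1c}=\min\{L,E\ell_c\}$. The resulting equilibrium is a voluntary plan, so $\theta_{1c}>-L$ by (ii). The added constraint is slack, and (5) holds. At any $E$-equilibrium with $\theta_{1c}>-L$, (iii) gives $H\ne0$ and hence $\nu\ne0$.

(c) By (iii) and $\|\theta\|=O(E)$, the product $E\|H\|$ is bounded away from zero. By Theorem 1(a) it is bounded above, and it lies between two positive multiples of $g(x)$. Thus $g(x)$ is bounded away from zero.

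The function $g$ is uniformly continuous on the compact set of feasible, individually rational allocations, and vanishes at all GEI and pseudo-equilibrium allocations. This gives the positive distance. The last assertion follows from Theorem 1(b). ■

**Proof of Theorem 4.** (a) Since $(W^n)^T\lambda_1^n\to0$, the asset prices $q^n$ converge. Let $W$ be the limit matrix, and put

$$y_i=p\,\square\,(x_i-w_i)=\lim W^n\theta_i^n,\qquad \mathcal L=\operatorname{Im}W+\operatorname{span}\{y_1,\dots,y_I\}.$$

Every vector of $\mathcal L$ is a limit of vectors in $\operatorname{Im}W^n$, so $j=\dim\mathcal L\le C$. Since $R(z^n)\to0$,

$$\lambda_i\cdot y_{i'}=\lim\,\big((W^n)^T\lambda_i^n\big)\cdot\theta_{i'}^n=0\qquad\forall i,i' .$$

Also $W^T\lambda_i=0$, so $\lambda_i\perp\mathcal L$. If $j'=\operatorname{rank}W$ equals $C$, the portfolios converge and the limit solves $H=0$.

It remains to show that $j'<C$ occurs only for a null set of $(w,A)$. We count dimensions, in the spirit of Duffie and Shafer (1985). Fix $j'\le j\le C$ with $j'<C$. The following successive choices form a smooth manifold.

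| Choice | Dimension |
|---|---|
| $p$ | $(D-1)(S+1)$ |
| $\mathcal L$ | $j(S+1-j)$ |
| $\lambda_i\in\mathcal L^\perp$, for all $i$ | $I(S+1-j)$ |
| net trades $e_i$ with $p\,\square\,e_i\in\mathcal L$ and $\sum_ie_i=0$ | $(I-1)\big((D-1)(S+1)+j\big)$ |
| $W$ of rank $j'$ with columns in $\mathcal L$ | $j'(j+C-j')$ |
| $A$ such that $V(p)$ is the last $S$ rows of $W$ | $SC(D-1)$ |

By A.1, $\nabla u_i$ has a $C^1$ inverse on its open range. So (1) determines $x_i$, and $w_i=x_i-e_i$. The exceptional pairs $(w,A)$ therefore lie in a $C^1$ image of an open subset of this manifold. The dimensions add up to

$$IG+SCD-(S-j)(C-j)-(j-j')(C-j').$$

If $j<C$, the first subtracted term is positive. If $j=C$, the second one is. The dimension is thus less than $IG+SCD$, and the image is null. There are finitely many pairs $(j,j')$.

(b) For $s<C$, let asset $s$ deliver one unit of every good in state $s$ and nothing elsewhere. Let asset $C$ deliver $(1,-1,0,\dots,0)$ in every state. This matrix $A$ satisfies A.2. Uniform prices satisfy Lemma 7, with $k$ the last unit vector and $T'=\varnothing$.

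When $T'$ is empty, the proof of Lemma 9 uses the asset matrix only through (9) and $V(p)-V^*=O(\sigma)$. Both remain true if the $n$-th economy has asset matrix $A+o(\sigma)$. Lemma 8 does not use the asset matrix of the $n$-th economy, and Lemma 10 already allows it to vary.

Theorem 2 and Corollary 3 therefore hold on an open set of triples $(u,w,A)$. For each such triple, take the equilibria of Corollary 3(b) along a sequence $E\to\infty$ on which $(x,p,\lambda)$ converges. By Theorem 1(a), $H\to0$ and $R$ is bounded. By Corollary 3(c), the limit allocation is not that of a GEI equilibrium. ■
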